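# A Short Proof of the Time-Optimal Synthesis for the Double Integrator with a Linear State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the synthesis found by Dmitruk and Samylovskiy for steering the double integrator to the origin in least time within a half-plane that contains the origin in its interior. For every slope of the boundary, optimality and uniqueness follow from one comparison of velocities. Neither the maximum principle nor an existence theorem is used.

## 1 Statement of the Problem

Given a point $r_0=(x_0,y_0)$, we look for the fastest motion $r(t)=(x(t),y(t))$ from it to the origin $O$:
$$
\dot x=y,\qquad \dot y=u,\qquad r(0)=r_0,\qquad r(T)=O, \tag{1}
$$
$$
|u|\le 1,\qquad T\to\min, \tag{2}
$$
subject to the state constraint
$$
g:=y-kx+b\ \ge\ 0\qquad (b>0). \tag{3}
$$
The control $u$ is measurable, and controls equal almost everywhere are identified. A process obeying these restrictions is *admissible*. The *admissible set* $\mathcal D$ consists of the starting points of admissible processes. Since $b>0$, we may always prolong an admissible process to $t>T$ by letting it rest at $O$.

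Without (3) this is Feldbaum's problem [1], which we call the *free problem*. The case $k=0$ is treated in [2]. For arbitrary $k$, and for vertical boundaries, the synthesis is due to Dmitruk and Samylovskiy [3]. They obtain existence from Filippov's theorem and apply the maximum principle of Dubovitskii and Milyutin [4]. They then prove that the set of contact times with the boundary is connected and examine its possible positions in turn. We know of no other proof of their result. The later work on the triple integrator [5, 6] also rests on the maximum principle.

It is observed in [3, Sec. 1] that the free problem and the case $k=0$ can be solved by elementary means, because the integral of $y$ is prescribed. The authors doubt that this works for $k\ne0$, where the lower bound on $y$ depends on $x$. We show that it does, provided that along the boundary two motions are compared *forward* in time when $k>0$ and *backward* in time when $k<0$. This is Lemma 1 below. After it, one only has to check which trajectories satisfy (3).

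The ingredients are familiar. We use the integrating factor of Gronwall's inequality, which appears in [3, Lemma 1] to exclude one point from $\mathcal D$, and the preservation of order, as in monotone systems [7]. Forward and backward passes and pointwise comparison of speeds are standard in velocity planning along a given path [8, 9, 10]. There the position is the independent variable and the direction of motion is fixed beforehand. We compare motions at equal times, so reversals of direction need no separate treatment. The optimal trajectories and the names of the characteristic points come from [3], but no result of that paper is used.

## 2 Formulation of the Comparison Lemma

Let $\Gamma$ be the line $g=0$. A piece of a trajectory is a *minus arc* if $u=-1$ on it, a *plus arc* if $u=+1$, and a *boundary arc* if it lies on $\Gamma$, in which case $u=ky$. A list such as $u=(-1,ky,+1)$ gives the controls on consecutive arcs.

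**Lemma 1.** *Let an admissible process $(\hat x,\hat y,\hat u)$ on $[0,\hat T]$ consist of finitely many such arcs. Suppose that, for some $\theta\in[0,\hat T]$,*

*(a) on $[0,\theta]$ there are only minus arcs and, if $k\ge0$, boundary arcs;*

*(b) on $[\theta,\hat T]$ there are only plus arcs and, if $k\le0$, boundary arcs.*

*Then it is the unique optimal process. The same holds for an admissible process with $\hat u=(+1,-1)$.*

**Proof.** Take any admissible process $(x,y,u)$ from the same point with $T\le\hat T$, and prolong it to $[0,\hat T]$. The differences $\xi=x-\hat x$ and $\eta=y-\hat y=\dot\xi$ vanish at both $0$ and $\hat T$. The function $\eta$ is nondecreasing on minus arcs and nonincreasing on plus arcs. On boundary arcs (3) gives
$$
\eta\ge k\xi,\qquad\text{so that } e^{-kt}\xi \text{ is nondecreasing.}
$$

Go forward from $0$ to $\theta$. Each arc preserves the pair of inequalities $\xi\ge0$, $\eta\ge0$. On a minus arc this is clear. On a boundary arc $\xi$ stays nonnegative, and then $\eta\ge k\xi\ge0$ because $k\ge0$.

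Go backward from $\hat T$ to $\theta$. Each arc preserves the pair $\xi\le0$, $\eta\ge0$. On a plus arc this is clear. On a boundary arc $\xi$ stays nonpositive, and then $\eta\ge k\xi\ge0$ because $k\le0$.

Thus $\eta\ge0$ on $[0,\hat T]$. If instead $\hat u=(+1,-1)$, then $\eta$ is first nonincreasing and then nondecreasing, so $\eta\le0$. In both cases $\int_0^{\hat T}\eta\,dt=0$ forces $\eta\equiv0$, and the two processes coincide. Finally $T=\hat T$, since resting at $O$ is not an arc of any of the three kinds. $\square$

Recall the *free trajectories*. The quantity $x+\frac12y^2$ is constant on minus arcs, and $x-\frac12y^2$ is constant on plus arcs. Let $S$ be the curve $x=-\frac12y|y|$. A point is *to the right of* $S$ if $x>-\frac12y|y|$. From such a point the free trajectory has $u=(-1,+1)$, and it stays to the right of $S$ until it switches on the lower branch of $S$. From any other point it has $u=(+1,-1)$, with the minus arc on the upper branch of $S$. In the latter case an arc may reduce to a point.

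By Lemma 1, *a free trajectory that satisfies the state constraint is the unique optimal one*. The proof of this fact did not use the form of the constraint.

To check (3), we shall use the relations
$$
\dot g=u-ky,\qquad \ddot g=-ku\qquad\text{on arcs with } u=\pm1. \tag{4}
$$

## 3 The Case $k>0$

### 3.1 Description of the admissible set

We mark three points of $\Gamma$:

- $E=(b/k,\,0)$;
- $C$, where $y_C=-1/k$;
- $A$, where $\Gamma$ meets the lower branch of $S$.

On the half-line $\Gamma\cap\{y\le0\}$, the quantity $x-\frac12y^2$ strictly increases with $y$ from $-\infty$ to $b/k$. Hence $A$ exists and is unique, and the points of this half-line to the right of $S$ are those above $A$. At $C$ the quantity equals $(2kb-3)/(2k^2)$, so $C$ is above $A$ exactly when $kb>3/2$. In that case let $B$ be the switching point of the free trajectory from $C$.

Let $K$ be the higher of $A$ and $C$. Writing $y^+=\max(y,0)$, put
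$$
\mathcal D_+=\{\,g\ge0,\ \ x+\tfrac12(y^+)^2<b/k\,\}.
$$

1) We first show that $\mathcal D\subset\mathcal D_+$. Along a prolonged admissible process,
$$
\frac{d}{dt}\Big(e^{-kt}(x-b/k)\Big)=e^{-kt}g\ge0 .
$$
The function in parentheses is negative for $t\ge T$, so $x(t)<b/k$ for all $t\ge0$. On the other hand, $x(t)\ge x_0+y_0t-\frac12t^2$. Taking $t=y_0^+$ gives $r_0\in\mathcal D_+$. The reverse inclusion follows from the next two steps.

### 3.2 Construction of the optimal trajectories

Let $\Omega$ be the set of points from which the motion with $u=-1$ comes, at some time $t\ge0$, to a point $N$ of the open interval $(K,E)\subset\Gamma$. It is the region between the two semi-parabolas $x+\frac12y^2=\mathrm{const}$ that end at $K$ and at $E$.

2) Let $r_0\in\Omega$. Move to $N$ with $u=-1$. Here $y>-1/k$, so by (4) $g$ strictly decreases to zero. Next move along $\Gamma$ with $u=ky\in[-1,0)$, arriving at $K$ after the time $k^{-1}\ln(y_K/y_N)$. Finish with the free trajectory from $K$, which is $AO$ or $CBO$. On it $g$ strictly increases, since $\dot g=-1-ky>0$ below $C$ on $CB$, and $\dot g=1-ky>0$ on the last arc.

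This process is therefore admissible. Lemma 1 applies, with $\theta$ the beginning of the last arc.

3) Let $r_0\in\mathcal D_+$, and suppose that $g<0$ somewhere on its free trajectory. We show that $r_0\in\Omega$.

On the plus arc $g$ is concave by (4). One end of this arc is $r_0$ or $O$, and the other belongs to the minus arc. Hence $g<0$ somewhere on the minus arc.

At points of the minus arc with $y\ge0$ we have $x<b/k$, and so $g>0$. Indeed, $x\le x_0+\frac12(y_0^+)^2$ there if the arc comes first, and $x\le0$ if it comes second. The minus arc must therefore enter the half-plane $y<0$. So it comes first, and before the switch it leaves the set $g\ge0$ at a point $N\in\Gamma$ below $E$.

The point $N$ is to the right of $S$, hence above $A$. Since $g$ is convex on the arc and becomes negative after $N$, we have $\dot g=-1-ky_N<0$ at $N$. Thus $N$ is also above $C$, and $N\in(K,E)$.

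Steps 1–3 and Lemma 1 give the following.

**Theorem 1.** *Let $k>0$. Then $\mathcal D=\mathcal D_+$, and each point of $\mathcal D$ has exactly one optimal process. In $\mathcal D\setminus\Omega$ it is the free one. For $r_0\in\Omega$ it is*

- *the trajectory $r_0NCBO$ with $u=(-1,ky,-1,+1)$, if $kb>3/2$;*
- *the trajectory $r_0NAO$ with $u=(-1,ky,+1)$, if $kb\le3/2$.*

*For $r_0\in(K,E)$ the first arc is absent, so the trajectory is a tail of one starting in $\operatorname{int}\Omega$.*

*Remark 1.* The cases $kb>3/2$, $kb=3/2$ and $kb<3/2$ are Theorems 1, 2 and 3 of [3]. The assertion about the measure in the first of these is proved in Sec. 5. Our $\Omega$ is the interior of the region $\Omega_2$, $W_2$ or $Q_2$ of [3], together with $(K,E)$. On the semi-parabola ending at $K$, the boundary arc has zero length and the two descriptions agree.

Step 2 also shows that the minimal time tends to infinity as $r_0$ approaches the semi-parabola ending at $E$, since then $y_N\to0$.

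## 4 The Case $k<0$

### 4.1 Description of the admissible set

Now let $C\in\Gamma$ be the point with $y_C=1/k$. Let $[C,C'')$ be the semi-parabola along which the control $u=+1$ leads to $C$:
$$
x-\tfrac12y^2=m:=\frac{1+2kb}{2k^2},\qquad y\le y_C .
$$
Together with the half-line of $\Gamma$ above $C$, it forms the graph of a continuous function $x=\ell(y)$, $y\in\mathbb R$. Put $\mathcal D_-=\{x\ge\ell(y)\}$.

1) Under the control $u=+1$, by (4), $g$ decreases while $y<y_C$ and increases afterwards. Its least value is thus taken at the start if $y_0\ge y_C$, and at the level $y=y_C$ otherwise. Consequently,
$$
r_0\in\mathcal D_-\iff\text{the motion from } r_0 \text{ with } u\equiv+1 \text{ has } g\ge0 \text{ for all } t\ge0. \tag{5}
$$
The control $u\equiv+1$ maximizes both $x(t)$ and $y(t)$, and hence $g$, at every time. Comparing it with a prolonged admissible process, we obtain $\mathcal D\subset\mathcal D_-$. Again the reverse inclusion follows from the next two steps.

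### 4.2 Construction of the optimal trajectories

Let $L$ be the part of $\partial\mathcal D_-$ that lies in the half-plane $y<0$ and to the right of $S$. As we descend along $\partial\mathcal D_-$ from the point $(b/k,0)$, the quantity $x-\frac12y^2$ strictly increases from $b/k<0$ to its value $m$ at $C$, and then stays constant. Therefore $L$ is empty if $kb\le-1/2$. Otherwise
$$
L=(F,C]\cup[C,C''),
$$
where $F$ is the unique point of $\Gamma\cap S$ with $y_C<y_F<0$.

Let $\Omega$ be the set of points of $\mathcal D_-$ from which the motion with $u=-1$ comes, at some time $t\ge0$, to a point $N\in L$. This point is unique, because $x+\frac12y^2$ is strictly monotone along $L$.

2) Let $r_0\in\Omega$. Move to $N$ with $u=-1$. On this arc $g$ is concave by (4) and nonnegative at both ends, so $g\ge0$. If $N$ is below $C$, go on to $C$ with $u=+1$, while $g$ decreases to zero. Then move up along $\Gamma$ to $F$ with $u=ky\in[ky_F,1]$, which takes a finite time since $ky_F>0$. Finish with the plus arc $FO$, on which $\dot g=1-ky>0$.

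This process is admissible. Lemma 1 applies, with $\theta$ the time of arrival at $N$.

3) Let $r_0\in\mathcal D_-$, and suppose that $g<0$ somewhere on its free trajectory. We show that $r_0\in\Omega$.

If the plus arc started in $\mathcal D_-$, we would have $g\ge0$ on it by (5), and then on the minus arc by concavity. Hence $u=(-1,+1)$, and the switching point is outside $\mathcal D_-$.

Let $N$ be the last point of the minus arc in the closed set $\mathcal D_-$. It lies on $\partial\mathcal D_-$ and to the right of $S$. Also $y_N<0$, because the arc can cross the axis $y=0$ only at a point with $x>0$, which is interior to $\mathcal D_-$. Thus $N\in L$.

We have proved the following.

**Theorem 2.** *Let $k<0$. Then $\mathcal D=\mathcal D_-$, and each point of $\mathcal D$ has exactly one optimal process. If $kb\le-1/2$, it is the free one. If $kb>-1/2$, it is the free one in $\mathcal D\setminus\Omega$, while for $r_0\in\Omega$ it is*

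- *the trajectory $r_0NFO$ with $u=(-1,ky,+1)$, if $N\in(F,C]$;*
- *the trajectory $r_0NCFO$ with $u=(-1,+1,ky,+1)$, if $N\in(C,C'')$.*

*For $r_0\in L$ the first arc is absent.*

*Remark 2.* The cases $kb>-1/2$, $kb=-1/2$ and $kb<-1/2$ are those of three, two and one intersection points in [3, Sec. 5]. The first is Theorem 4 there, and our two types of trajectories correspond to its regions $\Omega_3$ and $\Omega_4$.

## 5 The Jump of the Measure

Theorem 1 of [3] also describes the multiplier of the state constraint. With the trajectories known, this is a direct computation.

As in [3], *multipliers* of a process are left-continuous functions $\varphi,\psi$ of bounded variation, not both identically zero, and a measure $d\mu\ge0$ supported on $\{t: g=0\}$, such that
$$
d\varphi=k\,d\mu,\qquad d\psi=-\varphi\,dt-d\mu, \tag{6}
$$
$$
\psi u=|\psi|,\qquad H:=\varphi y+\psi u=\mathrm{const}\ge0\qquad\text{a.e.} \tag{7}
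$$

Let $k\ne0$ and $r_0\in\operatorname{int}\Omega$, so that $g(r_0)>0$ and $r_0\ne N$. By Step 2 of Secs. 3 and 4, the optimal trajectory meets $\Gamma$ only during its boundary arc $[t_1,t_2]$. Let the first arc end at $t_1-s_1>0$ and the last arc begin at $t_2+s_2<T$. Then $s_1=s_2=0$ unless the trajectory has four arcs. In that case either $k<0$ and $s_1$ is the duration of $NC$, or $k>0$ and $s_2$ is the duration of $CB$; the other $s_i$ is zero.

On $(t_1,t_2)$ we have $|u|<1$, so $\psi=0$. By (6),
$$
d\mu=-\varphi\,dt=ce^{-kt}dt\quad\text{on }(t_1,t_2),\qquad c\ge0 .
$$
Let $\delta_i\ge0$ be the atom of $d\mu$ at $t_i$. Again by (6),
$$
\begin{aligned}
\psi&=\delta_1+a_1(t-t_1), & -\varphi&=a_1:=ce^{-kt_1}+k\delta_1 &&\text{for } t<t_1,\\
\psi&=-\delta_2+a_2(t-t_2), & -\varphi&=a_2:=ce^{-kt_2}-k\delta_2 &&\text{for } t>t_2 .
\end{aligned}
$$
If $s_1>0$, the control switches at $t_1-s_1$, so $\psi$ vanishes there. If $s_1=0$, then $\psi\le0$ before $t_1$, so $\delta_1=0$. Either way $\delta_1=a_1s_1$, and likewise $\delta_2=a_2s_2$. Hence
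$$
a_i=\frac{ce^{-kt_i}}{1+|k|s_i},\qquad \delta_i=a_is_i\qquad(i=1,2). \tag{8}
$$
All the multipliers are thus proportional to $c$, and nontriviality gives $c>0$.

Conversely, for $c>0$ these formulas satisfy (6), and $\psi u=|\psi|$ because $a_i>0$. The function $H$ is constant on each arc and positive on the boundary arc. At a junction without an atom, $\varphi$ is continuous and $\psi=0$, so $H$ does not jump. An atom occurs only at $C$, where both one-sided limits of $u$ equal $ky_C$, so the jump of $H$ is $\delta_i(ky_C-u)=0$. Thus (7) holds, and we obtain

**Theorem 3.** *Let $k\ne0$ and $r_0\in\operatorname{int}\Omega$. The multipliers of the optimal process exist and are unique up to a positive factor. The measure consists of the density $ce^{-kt}$, $c>0$, on the boundary arc and at most one atom. The atom is present exactly when the trajectory has four arcs, and it is located at $C$. Its mass equals the duration of the arc $CB$ (for $k>0$) or $NC$ (for $k<0$), under the normalization $\dot\psi=1$ on that arc.*

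*Remark 3.* The statement of Theorem 1 in [3] places the jump at $B$. This is a misprint: $B\notin\Gamma$ in that case, and Step 10 in Sec. 4.1 of [3] finds the jump at $C$.

## 6 The Limit Cases

### 6.1 The horizontal boundary

Let $k=0$, so that the constraint is $y\ge-b$, and let $y_0\ge-b$. The free trajectory violates the constraint only if $u=(-1,+1)$ and the switching point is below $\Gamma$. Its minus arc then meets $\Gamma$ to the right of $A=(\frac12b^2,-b)$. From there we move to $A$ with $u=0$ and on to $O$ with $u=+1$. This process is admissible, and Lemma 1 applies.

### 6.2 The vertical boundaries

Replace (3) by $x\le p$, where $p>0$. The inequality $x(t)\ge x_0+y_0t-\frac12t^2$ at $t=y_0^+$ shows that every admissible starting point satisfies $x_0+\frac12(y_0^+)^2\le p$.

Conversely, on a free trajectory $x$ is largest either at an endpoint or where $y$ passes from positive to negative values. The latter happens only on an initial minus arc, at $x=x_0+\frac12(y_0^+)^2$. So the same condition makes the free trajectory admissible. The constraint $x\ge-p$ reduces to this one by changing the signs of $x,y,u$.

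**Theorem 4.** *For the constraints $y\ge-b$, $x\le p$ and $x\ge-p$, with $b,p>0$, the admissible sets are, respectively,*
$$
\{y\ge-b\},\qquad \{x+\tfrac12(y^+)^2\le p\},\qquad \{x-\tfrac12((-y)^+)^2\ge-p\}.
$$
*Each admissible point has exactly one optimal process. For the vertical boundaries it is the free one. For the horizontal boundary it is the free one if that is admissible, and otherwise it has $u=(-1,0,+1)$ and leaves $\Gamma$ at $A$.*

## 7 Conclusion

Theorems 1–4 contain all the synthesis theorems of [3], including the admissible sets, uniqueness, and the statement about the measure. The constraint $y\le kx+b$ follows by symmetry. We have not revisited the further remarks of [3], such as those on nonunique multipliers of exceptional trajectories, which the synthesis does not need.

The analysis of the contact set became unnecessary because Lemma 1 compares a given trajectory with every admissible one directly. It is natural to ask whether a comparison of this kind can also shorten the proofs for the triple integrator [5, 6].
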